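# Uniform operator preconditioning by scalar solves for elliptic optimal control with arbitrary active sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Newton systems of elliptic optimal control problems with either control constraints and full observation, or regularized state constraints and distributed control. We construct a preconditioner that consists of 8 exact scalar second order solves in two dimensions and 17 in three. Its condition number is bounded independently of the control cost, the penalty parameter and the active set, which may be any measurable set. We assume Lipschitz diffusion coefficients and a $C^{1,1}$ domain or, for Dirichlet conditions, a convex polytope. In the latter case the result extends to mass-lumped linear finite elements on quasi-uniform meshes, uniformly in the mesh size.

**AMS MSC 2020:** 65F08, 49M05, 65J10

**Keywords:** operator preconditioning, optimal control, active sets, auxiliary space method

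## 1 Introduction

Newton methods for PDE constrained optimization with pointwise bounds lead to systems

$$\begin{pmatrix} M^*M & A^*\\ A & -CC^*\end{pmatrix}\begin{pmatrix}\delta y\\ \delta p\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}.\tag{1}$$

Here $A$ is the differential operator. The diagonal blocks contain the active set, a small control cost $\alpha$, and possibly a large penalty weight $b$. If one of them is a multiple of the $L_2$ mass operator, elimination leads to a quadratic form

$$K[v]=\|Av\|_{L_2(\Omega)}^2+\int_{\overline\Omega}v^2\,d\mu\tag{2}$$

with a nonnegative measure $\mu$.

We show that $K^{-1}$ is spectrally equivalent, **uniformly over all finite measures $\mu$**, to an explicit operator made of a fixed number of scalar reaction–diffusion solves (Theorem 4.2). This holds in dimension $d\in\{2,3\}$ for the $H^2$-regular operators of Assumption 3.1.

The main difficulty comes from thin sets. A large measure on a surface forces $v$ to be small there but leaves its normal derivative free. We encode the restriction on values in a scalar potential and the restriction on gradients in a matrix valued potential. We then show that a vector Laplacian with any bounded positive semidefinite matrix potential can be preconditioned by scalar solves, with a constant that depends only on $d$.

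Without inequality constraints, robust preconditioners are known [14, 17]. Constrained problems are treated in [10, 13, 15]; the parameter-free bounds in [15] concern special cases, such as an empty active set. The closest work is that of Schiela and Ulbrich [16], whose preconditioner needs two scalar solves. For distributed control they prove the following bounds.

| | general active set [16] | regular interface, two-valued weight [16] | this paper, any active set |
|---|---|---|---|
| control constraints | $c(1+\alpha^{-1/2})$ | $c(1+\alpha^{-1/4})$ | $c$ |
| state constraints | $c(1+(\Vert b\Vert_\infty/\alpha)^{1/2})$ | $c(1+(\Vert b\Vert_\infty/\alpha)^{1/4})$ | $c$ |

Our bound also covers boundary control, where their construction gives no gain. On the other hand, their general bounds allow rough coefficients and parabolic equations, and ours do not. Parameter dependence persists in recent work: the estimates of [9] depend on the control cost, and the convergence theory in [2] is left open. The robust preconditioners of [11, 21] for limited observation require the inversion of a fourth order operator. We know of no published uniform bound for arbitrary active sets with a fixed number of scalar second order solves.

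Several of our tools are borrowed. The outer factorization follows [14, 16], and the abstract framework is the auxiliary space method [12, 22]. Our length scale is a variant of the Fefferman–Phong–Shen critical radius [18], and the weighted identity in Lemma 5.1 is Agmon's [1]. Whitney constructions adapted to a measure appear in work of Shvartsman [19] and Drake [5], for integrability exponents larger than $d$. Shvartsman [20] also reduces a second order trace problem to a first order problem for vector fields. For recent work on planar traces see [23].

## 2 Two model problems

Let $\Omega\subset\mathbb R^d$ be a bounded domain with boundary $\Gamma$. On $Y=H_0^1(\Omega)$ or $Y=H^1(\Omega)$ define $A:Y\to Y^*$ by

$$(Ay)(v)=a(y,v)=\int_\Omega\kappa\nabla y\cdot\nabla v+a_0yv\,dx.$$

We minimize $\frac12\|y-y_d\|_{L_2(\Omega)}^2+\frac\alpha2\|u\|_{L_2}^2$ subject to the state equation and pointwise bounds. In both examples below (see [16, Section 2]), the system (1) has the weak form

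$$\begin{aligned}\int_\Omega b\,\delta y\,v\,dx+a(v,\delta p)&=f(v)&&\forall v\in Y,\\ a(\delta y,w)-\alpha^{-1}\int\delta p\,w\,d\sigma&=g(w)&&\forall w\in Y,\end{aligned}\tag{3}$$

with $f,g\in Y^*$.

**Example 2.1** (Control constraints). A semismooth Newton step gives $b=1$. If $\mathcal I$ is the inactive part of the control region, then $d\sigma=\chi_{\mathcal I}\,dx$ for control in the domain, and $d\sigma=\chi_{\mathcal I}\,ds$ for Neumann boundary control. The set $\mathcal I$ is only assumed measurable. We may replace $\chi_{\mathcal I}$ by any bounded nonnegative weight.

**Example 2.2** (State constraints). For unconstrained control on all of $\Omega$ we have $d\sigma=dx$. A Moreau–Yosida penalty gives $b=1+\gamma\chi_{\{y<0\}}$, and barrier methods give other weights. We admit every $b\in L_\infty(\Omega)$ with $b\ge0$.

## 3 Conjugate gradients for the reduced problem

**Assumption 3.1.** Let $d\in\{2,3\}$. The matrix $\kappa$ is symmetric and Lipschitz on $\overline\Omega$, with eigenvalues in $[\lambda,\Lambda]\subset(0,\infty)$, and $0\le a_0\in L_\infty(\Omega)$. One of the following holds.

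- **(D)** $Y=H_0^1(\Omega)$, and $\Omega$ is of class $C^{1,1}$ or a convex polytope.
- **(N)** $Y=H^1(\Omega)$, $\Omega$ is of class $C^{1,1}$, and $\operatorname{ess\,inf}a_0>0$.

This assumption is in force throughout. Unless stated otherwise, constants hidden in $\lesssim$ and $\sim$ depend only on $\Omega$, $\kappa$ and $a_0$. We write $\|\cdot\|_S$ for the norm of $L_2(S)$, and $\|\cdot\|$, $(\cdot,\cdot)$ when $S=\Omega$. A symmetric bilinear form and its operator share a letter, and $K[v]=K(v,v)$. Operator inequalities are meant in the sense of quadratic forms.

We use the following regularity results [8, Sections 2.4 and 3.2]. The space $D_K=\{v\in Y:Av\in L_2(\Omega)\}$ consists of those $v\in H^2(\Omega)$ that satisfy, on $\Gamma$, the condition $v=0$ in case (D) and $\partial_{\kappa\nu}v:=\kappa\nu\cdot\nabla v=0$ in case (N). Moreover,

$$\|v\|_{H^2}\sim\|Av\|\qquad(v\in D_K).\tag{4}$$

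In case (N), if $a(z,v)=(f,v)+\int_\Gamma gv\,ds$ for all $v\in Y$, with $f\in L_2(\Omega)$ and $g\in H^1(\Omega)$, then

$$\|z\|_{H^2}\lesssim\|f\|+\|g\|_{H^1},\qquad\partial_{\kappa\nu}z=g.\tag{5}$$

The Neumann problem for $-\Delta+1$ is also $H^2$-regular on all our domains.

Since $H^2(\Omega)\subset C(\overline\Omega)$, the form (2) makes $D_K$ a Hilbert space for every finite nonnegative Borel measure $\mu$ on $\overline\Omega$. The next lemma is the elimination of [16, Lemma 3.5 and Remark 3.3].

**Lemma 3.2.** *In both examples (3) has a unique solution.*

*(i) In Example 2.1 let $\mu=\alpha^{-1}\sigma$. Then $\delta p=v+A^{-1}f$ and $\delta y=-Av$, where $v\in D_K$ solves*

$$K(v,w)=-g(w)-\int(A^{-1}f)\,w\,d\mu\qquad\forall w\in D_K.$$

*(ii) In Example 2.2 let $d\mu=\alpha^{-1}b\,dx$. Then $\delta y=v+A^{-1}g$ and $\delta p=\alpha Av$, where $v\in D_K$ solves*

$$K(v,w)=\alpha^{-1}f(w)-\int(A^{-1}g)\,w\,d\mu\qquad\forall w\in D_K.$$

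*Proof.* In (i), put $\delta p=v+A^{-1}f$ and define $\delta y\in Y$ by the second row of (3). Then $(\delta y,Aw)=-(Av,Aw)$ for all $w\in D_K$. Thus $\delta y=-Av$, which is the first row. Part (ii) follows with the rows exchanged.

If $f=g=0$, testing with $\delta y$ and $\delta p$ gives $\int b\,\delta y^2dx+\alpha^{-1}\int\delta p^2d\sigma=0$. So one component vanishes, and coercivity of $a$ makes the other vanish. □

If $c_1K^{-1}\le Q^{-1}\le c_2K^{-1}$, the condition number $\kappa_Q$ of $Q^{-1}K$ is at most $c_2/c_1$. The preconditioned cg method then reduces the $K$-norm of the error by a factor $\varepsilon$ in $O(\sqrt{\kappa_Q}\log(2/\varepsilon))$ steps. We obtain such bounds from the fictitious space lemma [12, 22].

**Lemma 3.3.** *Let $(V,K)$ and $(\tilde V,\tilde K)$ be Hilbert spaces and $R:\tilde V\to V$ linear. Suppose that $K[Rz]\le c_1\tilde K[z]$ for all $z$, and that every $v\in V$ has a preimage $z$ with $\tilde K[z]\le c_0K[v]$. Then*

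$$c_0^{-1}K^{-1}\le R\tilde K^{-1}R^*\le c_1K^{-1}.$$

*Proof.* For $r\in V^*$ compare $r(R\tilde K^{-1}R^*r)=\sup_z r(Rz)^2/\tilde K[z]$ with $r(K^{-1}r)=\sup_v r(v)^2/K[v]$. □

## 4 Construction of the preconditioner

### 4.1 A length scale adapted to the measure

Put $\bar\mu=\mu+dx|_\Omega$. Call a closed ball $\overline B(z,t)$ with $z\in\overline\Omega$ and $t>0$ *heavy* if $\bar\mu(\overline B(z,t))\ge t^{d-4}$. For $x\in\mathbb R^d$ define

$$\rho(x)=\min\Big\{t+\tfrac14|x-z|:\ \overline B(z,t)\text{ is heavy}\Big\},\qquad\phi=\Lambda\rho^{-2}.\tag{6}$$

Heavy radii are at least $\bar\mu(\overline\Omega)^{-1/(4-d)}$. Every ball centred in $\overline\Omega$ with radius $R_0=\max\{\operatorname{diam}\Omega,|\Omega|^{-1/(4-d)}\}$ is heavy. The measure of a closed ball is upper semicontinuous in $(z,t)$, so the minimum is attained. Thus $\rho$ is $\frac14$-Lipschitz, has a positive infimum, and satisfies $\rho\le R_0$ on $\overline\Omega$.

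Fix $\eta\in(0,\frac14]$, depending only on $\Omega$, such that $r_0=\eta R_0\le\operatorname{diam}\Omega$ and the following holds.

- If $\Omega$ is a polytope, distinct parallel facets are more than $4r_0$ apart.
- If $\Omega$ is $C^{1,1}$, take orthonormal coordinates $(y',y_d)$ centred at any boundary point, with tangent plane $y_d=0$. Then $\Gamma$ agrees in $B(0,4r_0)$ with the graph of a function $\omega$ on $\{|y'|<4r_0\}$, with $|\nabla\omega|\le1$ and $|\nabla^2\omega|\lesssim1$.

Choose a maximal set of points $x_i\in\overline\Omega$ such that the balls $B(x_i,r_i/3)$ are disjoint, where $\rho_i=\rho(x_i)$ and $r_i=\eta\rho_i$. This set is finite. By maximality, each $x\in\overline\Omega$ satisfies $|x-x_i|<\frac\eta3(2\rho_i+\frac14|x-x_i|)$ for some $i$. Hence the balls $B(x_i,r_i)$ cover $\overline\Omega$. Set

$$B_i=B(x_i,2r_i),\qquad B_i^*=B(x_i,4r_i),\qquad\Omega_i=B_i\cap\Omega.$$

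A volume comparison gives, for all $y\in\mathbb R^d$ and $t>0$,

$$\#\{i:\ t\le\rho_i<2t,\ |x_i-y|\le4\rho_i\}\lesssim1.\tag{7}$$

On $B_i^*$ we have $\frac34\rho_i\le\rho\le\frac54\rho_i$, so the $B_i^*$ have bounded overlap. Each $\Omega_i$ contains a ball of radius $\gtrsim\rho_i$. Since $2r_i<\rho_i$, the closure of $B_i$ is not heavy, whence

$$\mu(B_i)\lesssim\rho_i^{d-4}.\tag{8}$$

### 4.2 Local moments

For each $i$ choose a heavy ball $\overline B(\hat x_i,t_i)$ that attains the minimum in (6) at $x_i$. It lies in $\hat B_i:=\overline B(x_i,4\rho_i)$. Let $\pi_i$ be the restriction of $\bar\mu$ to this heavy ball, normalized to mass one. On $H^2(\Omega)$ define

$$q_i[v]=\int v^2\,d\pi_i+\rho_i^{4-d}\int_{B_i}v^2\,d\mu+\rho_i^{1-d}\int_{\Gamma\cap B_i^*}(\mathcal B_iv)^2\,ds,$$

where $\mathcal B_iv=v$ in case (D) and $\mathcal B_iv=\rho_i\partial_{\kappa\nu}v$ in case (N). By (8) and $|\Gamma\cap B_i^*|\lesssim\rho_i^{d-1}$,

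$$q_i[1]\ge1,\qquad q_i[s+\xi\cdot(\,\cdot-x)]\lesssim s^2+\rho_i^2|\xi|^2\tag{9}$$

for $x\in B_i$, $s\in\mathbb R$ and $\xi\in\mathbb R^d$.

For $x\in\Omega$, completing the square in $s$ defines a number $m(x)$, a vector $X(x)$ and a symmetric positive semidefinite matrix $W(x)$:

$$\sum_{i:\,x\in B_i}\rho_i^{-4}q_i[s+\xi\cdot(\,\cdot-x)]=m(x)\big(s-X(x)\cdot\xi\big)^2+\xi^TW(x)\xi.\tag{10}$$

Away from $\Gamma$, the point $x-X(x)$ is a barycentre and $W/m$ is a covariance matrix. Only moments of degree at most two enter, and $m$, $W$ and $x-X(x)$ are piecewise constant. From (9),

$$m\sim\rho^{-4}\sim\phi^2,\qquad|X|\lesssim\rho,\qquad|W|\lesssim\rho^{-2}.\tag{11}$$

Matrix norms are spectral norms.

### 4.3 The scalar solves

Let $L[u]=\|u\|_{H^1(\Omega)}^2$, so that $L=-\Delta+1$ with natural boundary conditions. This operator has the following property.

**(M)** For every bounded $\psi\ge0$, the operator $(L+\psi)^{-1}$ on $L_2$ has a symmetric nonnegative kernel, and $(L+\psi)^{-1}\psi\le1$.

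Indeed, it is bounded from $L_2$ to $H^2\subset L_\infty$ and is therefore Hilbert–Schmidt. The two inequalities are the weak maximum principle, obtained by testing with $u_-$ and $(u-1)_+$. Scalar operators act entrywise on vectors and matrices.

Starting from $W_1=W$, we define bounded positive semidefinite fields $W_1,\dots,W_d$ such that the $k$ largest eigenvalues of $W_k$ coincide at almost every point. Given $W_k$, put

$$\psi_k=|W_k|,\qquad G_k=(L+\psi_k)^{-1}.$$

If $k<d$, choose a measurable field $N_k$ of orthogonal projections of rank $k$ with $W_kN_k=\psi_kN_k$. Set $P_k=I-N_k$ and

$$U_k=P_k\big(W_k+\psi_k\,G_k(\psi_kN_k)\big)P_k,\qquad W_{k+1}=U_k+|U_k|N_k.\tag{12}$$

By (M), $0\le G_k(\psi_kN_k)\le I$, so $0\le U_k\le2\psi_kP_k$. The largest eigenvalue $|U_k|$ of $W_{k+1}$ occurs $k$ times on the range of $N_k$ and at least once on the range of $P_k$. Thus the recursion can continue, and it ends with $W_d=\psi_dI$.

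**Definition 4.1.** Let $G=(A+\phi)^{-1}:L_2(\Omega)\to D_K$. Its adjoint $G^*:D_K^*\to L_2(\Omega)$ solves the same equation in the very weak sense. Define

$$S_d=G_d,\qquad S_k=G_k+G_k\psi_kP_k\,S_{k+1}\,P_k\psi_kG_k\quad(k<d),\tag{13}$$

$$Q^{-1}=G\,\big(I+\phi X^TS_1X\phi\big)\,G^*.\tag{14}$$

To apply $S_k$ to $r$, one computes $u=G_kr$, then $w=S_{k+1}(\psi_kP_ku)$, and returns $u+G_k(\psi_kP_kw)$. Hence $Q^{-1}$ costs $2+d(2d-1)$ scalar solves, that is, 8 for $d=2$ and 17 for $d=3$. Only $d+1$ different operators occur. The setup (12) needs another 3 or 12 solves, once for each $\mu$.

**Theorem 4.2.** *Under Assumption 3.1 there is a constant $c$, depending only on $\Omega$, $\kappa$ and $a_0$, such that*

$$c^{-1}K^{-1}\le Q^{-1}\le c\,K^{-1}$$

*for every finite nonnegative Borel measure $\mu$ on $\overline\Omega$.*

The proof occupies the next two sections.

## 5 Splitting values and gradients

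For a bounded positive semidefinite matrix field $Z$, define on $H^1(\Omega)^d$

$$H_Z[w]=L[w]+\int_\Omega w^TZw\,dx.$$

In this section we prove the theorem with $H_W^{-1}$ in place of $S_1$. Write $\|z\|_\rho^2=\|z\|_{H^2}^2+\|\rho^{-2}z\|^2$. Sobolev functions on $\Omega$ are extended to $\mathbb R^d$ by a fixed bounded extension operator when necessary.

**Lemma 5.1.** *For $z\in H^2(\Omega)$ and $f\in L_2(\Omega)$,*

$$\int z^2\,d\mu\lesssim\|z\|_\rho^2,\qquad K[Gf]\lesssim\|Gf\|_\rho^2\lesssim\|f\|^2.$$

*Proof.* There is an affine $l$ with $\sup_{B_i}|z-l|^2\lesssim\rho_i^{4-d}\|\nabla^2z\|_{B_i}^2$. Since $\Omega_i$ contains a ball of radius $\gtrsim\rho_i$, we also have $\sup_{B_i}l^2\lesssim\rho_i^{-d}\|l\|_{\Omega_i}^2$. With (8) this gives

$$\int_{B_i}z^2\,d\mu\lesssim\|\nabla^2z\|_{B_i}^2+\rho_i^{-4}\|z\|_{\Omega_i}^2.$$

Summation proves the first claim.

For $z\in Y$ the product rule gives

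$$a(z,\phi z)=a(\phi^{1/2}z,\phi^{1/2}z)-\int_\Omega z^2\,\kappa\nabla\phi^{1/2}\cdot\nabla\phi^{1/2}\,dx.$$

Since $|\nabla\rho|\le\frac14$, the last integrand is at most $\phi^2z^2/16$. Therefore

$$a(z,\phi z)+\|\phi z\|^2\ge\lambda\|\nabla(\phi^{1/2}z)\|^2+\tfrac{15}{16}\|\phi z\|^2.\tag{15}$$

For $z=Gf$ the left side equals $(f,\phi z)$. So $\|\phi z\|\le\frac{16}{15}\|f\|$ and $\|Az\|\le3\|f\|$. Now use (4) and the first claim. □

**Remark 5.2.** The second term in (14) cannot be dropped. Let $\mu$ be $t$ times the surface measure on a flat closed $(d-1)$-dimensional disc $F\subset\Omega$. Let $v\in C_c^\infty(\Omega)$ vanish on $F$ with nonzero normal derivative. Then $K[v]$ does not depend on $t$. For large $t$ we have $\rho\lesssim t^{-1/3}+\operatorname{dist}(\cdot,F)$, so $\|(A+\phi)v\|\ge\frac{15}{16}\|\phi v\|\to\infty$.

The supports of the $\pi_i$ need not have bounded overlap. The next lemma compensates for this.

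**Lemma 5.3.** *For $v\in D_K$ we have $\sum_i\rho_i^{d-4}q_i[v]\lesssim K[v]$.*

*Proof.* The boundary terms vanish, and the integrals over the $B_i$ are handled by bounded overlap. Since $\int v^2d\bar\mu\lesssim K[v]$, it suffices to show $\sum_i\rho_i^{d-4}\pi_i\lesssim\bar\mu$.

Let $y\in\overline B(\hat x_i,t_i)$. The Lipschitz bound gives $\rho(\hat x_i)\ge\rho_i-\frac14|x_i-\hat x_i|=t_i$, and hence $\rho(y)\ge\frac34t_i$. The density of $\pi_i$ with respect to $\bar\mu$ at $y$ is thus at most $t_i^{4-d}\lesssim\rho(y)^{4-d}$. Also $|y-x_i|\le4\rho_i$, which implies $\rho_i\ge\rho(y)/2$.

Group the indices by the dyadic size of $\rho_i/\rho(y)$ and apply (7). The density of the sum at $y$ is then $\lesssim\sum_{n\ge-1}2^{-n(4-d)}\lesssim1$. □

For a function $s$ and a vector field $w$ put $\ell_x(y)=s(x)+w(x)\cdot(y-x)$. By (10),

$$J[s,w]:=\int_\Omega m\,(s-X\cdot w)^2+w^TWw\,dx=\sum_i\rho_i^{-4}\int_{\Omega_i}q_i[\ell_x]\,dx.\tag{16}$$

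**Lemma 5.4.** *For $v\in D_K$ we have $J[v,\nabla v]\lesssim K[v]$.*

*Proof.* Let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator and $F=(\mathcal M|\nabla^2v|^{7/4})^{4/7}$. Then $|\nabla^2v|\le F$ almost everywhere. Since $\mathcal M$ is bounded on $L_{8/7}(\mathbb R^d)$, the numbers $E_i=\|F\|_{B_i^*}^2$ satisfy

$$\sum_iE_i\lesssim\|v\|_{H^2}^2\lesssim K[v].$$

For $d\le3$, the space $W^{2,7/4}$ of a ball embeds into $C^0\cap H^1$. By scaling and Poincaré's inequality there is an affine $l$ such that $e=v-l$ satisfies

$$\sup_{\hat B_i}e^2+\rho_i^{2-d}\|\nabla e\|_{\hat B_i}^2\lesssim\rho_i^4\Big(\frac1{|\hat B_i|}\int_{\hat B_i}|\nabla^2v|^{7/4}dx\Big)^{8/7}\le\rho_i^4\inf_{B_i^*}F^2.$$

Consequently

$$\rho_i^{d-4}\sup_{\hat B_i}e^2+\rho_i^{-2}\|\nabla e\|_{B_i^*}^2+\|\nabla^2e\|_{B_i^*}^2\lesssim E_i.$$

The scaled trace inequality bounds $\rho_i^{-1}\|\nabla e\|_{\Gamma\cap B_i^*}^2$ by a multiple of the last two terms on the left. With (8) we obtain $\rho_i^{d-4}q_i[e]\lesssim E_i$ in both cases (D) and (N).

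For $(s,w)=(v,\nabla v)$ we have $\ell_x=v-e+e(x)+\nabla e(x)\cdot(\,\cdot-x)$. Hence (9) gives, for almost every $x\in\Omega_i$,

$$q_i[\ell_x]\lesssim q_i[v]+q_i[e]+e(x)^2+\rho_i^2|\nabla e(x)|^2.$$

The $i$th term in (16) is therefore $\lesssim\rho_i^{d-4}q_i[v]+E_i$. Sum over $i$ and apply Lemma 5.3. □

Conversely, every vector field of bounded $H_W$-energy produces a function of bounded $K$-energy.

**Lemma 5.5.** *For every $w\in H^1(\Omega)^d$ there is $u\in D_K$ with*

$$K[u]+\|\phi(u-X\cdot w)\|^2\lesssim H_W[w].$$

*Proof.* Put $s=X\cdot w$, $E=H_W[w]$ and

$$E_i=\|w\|_{H^1(B_i)}^2+\rho_i^{-4}\int_{\Omega_i}q_i[\ell_x]\,dx.$$

Then $\sum_iE_i\lesssim E$ by (16).

*Step 1: local affine functions.* Let $w_i$ be the mean of $w$ on $B_i$. Let $\ell_i$ minimize $q_i$ among affine functions with gradient $w_i$, so that $\ell_i$ is $q_i$-orthogonal to constants. For $x\in\Omega_i$, the function $s(x)+w_i\cdot(\,\cdot-x)$ differs from $\ell_i$ by the constant $s(x)-\ell_i(x)$. Thus (9) yields

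$$q_i[\ell_i]+(s(x)-\ell_i(x))^2\le q_i[s(x)+w_i\cdot(\,\cdot-x)]\lesssim q_i[\ell_x]+\rho_i^2|w(x)-w_i|^2.$$

Integration over $\Omega_i$, with the inequalities of Poincaré and Jensen on $B_i$, gives

$$\rho_i^{d-4}q_i[\ell_i]+\rho_i^{-4}\|s-\ell_i\|_{\Omega_i}^2+\rho_i^{-2}\|w-w_i\|_{\Omega_i}^2+\rho_i^d|w_i|^2\lesssim E_i.\tag{17}$$

*Step 2: patching.* Take a smooth partition of unity $\theta_i\ge0$ on $\overline\Omega$ with supports in $B_i$ and $|\nabla^n\theta_i|\lesssim\rho_i^{-n}$ for $n\le2$. For $\tilde u=\sum_i\theta_i\ell_i$ we have, almost everywhere,

$$\begin{aligned}\tilde u-s&=\sum_i\theta_i(\ell_i-s),\\ \nabla\tilde u-w&=\sum_i\big[(\ell_i-s)\nabla\theta_i+\theta_i(w_i-w)\big],\\ \nabla^2\tilde u&=\sum_i\big[(\ell_i-s)\nabla^2\theta_i+\nabla\theta_i\otimes(w_i-w)+(w_i-w)\otimes\nabla\theta_i\big].\end{aligned}$$

Convexity gives $\int\tilde u^2d\mu\le\sum_i\rho_i^{d-4}q_i[\ell_i]$. From (17), bounded overlap, $\rho\lesssim1$ and $|s|\lesssim|w|$ we conclude

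$$\|\rho^{-2}(\tilde u-s)\|^2+\|\rho^{-1}(\nabla\tilde u-w)\|^2+\|\tilde u\|_{H^2}^2+\int\tilde u^2\,d\mu\lesssim E.\tag{18}$$

It remains to find $z\in H^2(\Omega)$ with

$$\tilde u-z\in D_K,\qquad\|z\|_\rho^2\lesssim E.\tag{19}$$

By (18) and Lemma 5.1, $u=\tilde u-z$ then has the required properties. Let $\mathcal J$ be the set of indices for which $B_i$ meets $\Gamma$.

*Step 3: case (D).* For $i\in\mathcal J$ we construct $z_i\in W^{2,\infty}(B_i)$ with $z_i=\ell_i$ on $\Gamma\cap B_i$ and

$$\sum_{n=0}^2\rho_i^{2n}\|\nabla^nz_i\|_{L_\infty(B_i)}^2\lesssim q_i[\ell_i]+\rho_i^4|w_i|^2.\tag{20}$$

Then $z=\sum_{i\in\mathcal J}\theta_iz_i$ satisfies (19), by (17).

If $\Omega$ is $C^{1,1}$, use graph coordinates centred at a point of $\Gamma\cap B_i$. Put $z_i(y)=\ell_i(y',\omega(y'))$ and $l(y)=\ell_i(y',0)$. Since $\omega(0)=0$ and $\nabla\omega(0)=0$,

$$|\nabla^n(z_i-l)|\lesssim\rho_i^{2-n}|w_i|\qquad(|y'|<4r_i,\ n\le2).$$

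The graph over $\{|y'|<r_i\}$ lies in $\Gamma\cap B_i^*$. So the mean of $l^2$ over this disc is bounded by a multiple of the right side of (20). Equivalence of norms on affine functions of $y'$ proves (20).

If $\Omega$ is a convex polytope, each closed facet that meets $B_i$ contains a $(d-1)$-dimensional ball of radius $\gtrsim\rho_i$ inside $B_i^*$. If there is just one such facet, the preceding argument applies with this ball and $\omega=0$. Otherwise two nonparallel facets meet $B_i$, and we take $z_i=\ell_i$. On both facets, within $B_i^*$, the values of $\ell_i$ and $\rho_i$ times its tangential derivatives are $\lesssim q_i[\ell_i]^{1/2}$. The two tangent spaces span $\mathbb R^d$, and there are finitely many pairs of facets. This proves (20).

*Step 4: case (N).* Let $\beta$ be a bounded Lipschitz extension of $\kappa\nu$ to $\mathbb R^d$, and put

$$g=\sum_{i\in\mathcal J}\theta_i\,\beta\cdot\nabla\tilde u.$$

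Then $g=\partial_{\kappa\nu}\tilde u$ on $\Gamma$. For $i\in\mathcal J$ we have $|\Gamma\cap B_i^*|\gtrsim\rho_i^{d-1}$, so

$$\sup_{B_i}|\beta\cdot w_i|^2\lesssim\rho_i^{-2}q_i[\ell_i]+\rho_i^2|w_i|^2.$$

Write $\nabla\tilde u=(\nabla\tilde u-w)+(w-w_i)+w_i$. Estimates (17) and (18) give $\sum_{i\in\mathcal J}\rho_i^{-2}\|\beta\cdot\nabla\tilde u\|_{\Omega_i}^2\lesssim E$, and hence $\|\rho^{-1}g\|^2+\|\nabla g\|^2\lesssim E$.

Let $z\in Y$ solve $a(z,v)+(\phi z,v)=\int_\Gamma gv\,ds$ for all $v\in Y$. Put $\zeta=\phi^{1/2}z$ and $\Theta^2=\|\nabla\zeta\|^2+\|\rho^{-1}\zeta\|^2$. Test with $v=\phi z$. By (15), the trace theorem in $W^{1,1}(\Omega)$ and the product rule,

$$\Theta^2\lesssim\int_\Gamma|\rho^{-1}g\zeta|\,ds\lesssim\|\rho^{-1}g\zeta\|_{W^{1,1}(\Omega)}\lesssim E^{1/2}\Theta.$$

Thus $\|\phi z\|^2\lesssim E$, and (5) yields (19). □

**Proposition 5.6.** *We have $G(I+\phi X^TH_W^{-1}X\phi)G^*\sim K^{-1}$.*

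*Proof.* Apply Lemma 3.3 on $L_2(\Omega)\times H^1(\Omega)^d$ with

$$\tilde K[f,w]=\|f\|^2+H_W[w],\qquad R(f,w)=G(f+\phi X\cdot w).$$

With $u$ from Lemma 5.5,

$$R(f,w)=u+G\big(f-Au+\phi(X\cdot w-u)\big).$$

So $K[R(f,w)]\lesssim\tilde K[f,w]$ by Lemmas 5.1 and 5.5.

Given $v\in D_K$, take $w=\nabla v$ and $f=Av+\phi(v-X\cdot\nabla v)$. Then $R(f,w)=v$, and $\tilde K[f,w]\lesssim K[v]$ by (4), (11) and Lemma 5.4. □

## 6 Decoupling the matrix potential

The argument of this section uses only property (M). It requires no regularity of the eigenvectors of $W$.

**Lemma 6.1.** *For $1\le k<d$,*

$$\tfrac19H_{W_k}^{-1}\le G_k+G_k\psi_kP_k\,H_{W_{k+1}}^{-1}\,P_k\psi_kG_k\le5H_{W_k}^{-1}.$$

*Proof.* We omit the index $k$ on $\psi$, $N$, $P$ and $U$, and write $N_x=N(x)$, $P_x=P(x)$. Note that $W_k=\psi N+PW_kP$. Put $Tz=G_k(\psi z)$ and

$$j(x,y)=\psi(x)G_k(x,y)\psi(y),$$

where $G_k(x,y)$ is the kernel from (M). Then $j$ is symmetric and nonnegative, and $\int j(x,y)\,dy=\psi\,T1\le\psi$.

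For $z\in L_2^d$, the minimum $\mathcal E[z]$ of $L[u]+\int\psi|u-z|^2$ over $u$ is attained at $u=Tz$. It has the Beurling–Deny form (cf. [7])

$$\mathcal E[z]=\int\psi\,z\cdot(z-Tz)=\frac12\iint j\,|z(x)-z(y)|^2+\int\psi(1-T1)|z|^2.\tag{21}$$

Choosing $u=w$ shows $\mathcal E[w]\le L[w]$. Finally, (12) says that

$$U=PW_kP+U^0,\qquad U^0(x)=\int j(x,y)\,P_xN_yP_x\,dy.$$

We apply Lemma 3.3 with $R(u,w)=u+T(Pw)$ and $\tilde K[u,w]=H_{\psi I}[u]+H_{W_{k+1}}[w]$.

*Boundedness.* From $P_xw(x)-P_yw(y)=P_y(w(x)-w(y))+(P_x-P_y)w(x)$ and (21),

$$\mathcal E[Pw]\le2\mathcal E[w]+\iint j\,|(P_x-P_y)w(x)|^2.$$

We have $P_x-P_y=N_yP_x-P_yN_x$, and the two terms have orthogonal ranges. Because $N_x$ and $N_y$ both have rank $k$,

$$|P_yN_x|^2\le\operatorname{tr}(P_yN_x)=k-\operatorname{tr}(N_yN_x)=\operatorname{tr}(P_xN_yP_x).$$

Since $\operatorname{tr}U^0\le(d-k)|U|\le2|U|$, it follows that

$$\mathcal E[Pw]\le2L[w]+\int w^TU^0w+2\int|U|\,|Nw|^2.$$

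For $z=Pw$, the inequality $W_k\le\psi I$ now gives

$$\begin{aligned}H_{W_k}[Tz]&\le L[Tz]+2\int\psi|Tz-z|^2+2\int z^TW_kz\\ &\le2\mathcal E[Pw]+2\int w^TPW_kPw\le4H_{W_{k+1}}[w].\end{aligned}$$

Also $H_{W_k}[u]\le H_{\psi I}[u]$. By Cauchy–Schwarz, $H_{W_k}[R(u,w)]\le5\tilde K[u,w]$.

*Stable decomposition.* Given $w$, put $u=w-T(Pw)$, so that $R(u,w)=w$. Then $(L+\psi)u=Lw+\psi Nw$. Testing with $u$ and applying Cauchy–Schwarz gives

$$H_{\psi I}[u]\le L[w]+\int\psi|Nw|^2\le H_{W_k}[w].$$

Next,

$$N_yP_xw(x)=N_y\big(w(x)-w(y)\big)+N_yw(y)-N_yN_xw(x).$$

Together with (21), this yields

$$\int w^TU^0w=\iint j\,|N_yP_xw(x)|^2\le6L[w]+6\int\psi|Nw|^2.$$

Since $|U|\le2\psi$, we obtain $H_{W_{k+1}}[w]\le8H_{W_k}[w]$. Thus $\tilde K[u,w]\le9H_{W_k}[w]$. □

*Proof of Theorem 4.2.* We have $S_d=H_{W_d}^{-1}$. Downward induction with (13) and Lemma 6.1 gives

$$9^{1-d}H_W^{-1}\le S_1\le5^{d-1}H_W^{-1}.\tag{22}$$

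Insert this into Proposition 5.6. □

## 7 Applications

### 7.1 Control constraints and state constraints

**Proposition 7.1.** *Under Assumption 3.1, consider Example 2.1 or Example 2.2, reduced as in Lemma 3.2. Then $\kappa_Q\le c$, with $c$ independent of $\alpha$, $\mathcal I$ and $b$. For $0<\varepsilon<1$, the cg method needs $O(\log(2/\varepsilon))$ scalar solves, including the setup, to reduce*

$$\Big(\int_\Omega b\,e_y^2\,dx+\alpha^{-1}\int e_p^2\,d\sigma\Big)^{1/2}$$

*by the factor $\varepsilon$. Here $e_y$ and $e_p$ are the errors of the state and adjoint recovered by Lemma 3.2.*

*Proof.* In both examples $\mu$ is a finite nonnegative measure, so Theorem 4.2 applies. If $e$ is the error in $v$, the displayed quantity equals $K[e]^{1/2}$ in case (i) and $(\alpha K[e])^{1/2}$ in case (ii). □

For state constraints we precondition the Schur complement in the state, whereas [16] uses the one in the adjoint. The Newton system and the displayed error measure are the same.

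### 7.2 Linear finite elements

Consider case (D) on a convex polytope, with a conforming, shape regular and quasi-uniform simplicial mesh of size $h$. Constants may now also depend on the mesh quality.

Let $V_h$ be the space of continuous piecewise linear functions with nodal basis $\varphi_j$, and let $Y_h=V_h\cap Y$. Let $\mathbf A$ and $\mathbf M$ be the stiffness and mass matrices on $Y_h$. Define $A_h:Y_h\to Y_h$ by $(A_hv,z)=a(v,z)$ for all $z\in Y_h$, and set

$$K_h[v]=\|A_hv\|^2+\int v^2\,d\mu.$$

We carry out the construction of Section 4.3 on the set of all nodes, with counting measure and with

$$\mathbf L[u]=h^{d-2}\sum_{\text{edges }\{j,l\}}|u_j-u_l|^2+h^d\sum_j|u_j|^2,\qquad\mathbf W_j=\int_\Omega W\varphi_j\,dx$$

in place of $L$ and $W$. The matrix $\mathbf L$ is a symmetric M-matrix with positive row sums, so (M) holds. Let $\mathbf S_1$ be the result of (12) and (13).

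Let $\mathbf G$ be the inverse of the Galerkin matrix of $A+\phi$ on $Y_h$, and $\mathbf C$ the matrix of $(v,w)\mapsto(v,\phi X\cdot w)$ on $Y_h\times V_h^d$. Define

$$\mathbf Q_\mu^{-1}=\mathbf G\,(\mathbf M+\mathbf C\mathbf S_1\mathbf C^T)\,\mathbf G.$$

**Lemma 7.2.** *Suppose that $\mu(\tau)\le c_*h^{d-4}$ for every closed element $\tau$. Then $\mathbf Q_\mu^{-1}\sim K_h^{-1}$, with constants that also depend on $c_*$.*

*Proof.* A ball of radius at most $h$ has $\bar\mu$-measure $\lesssim h^{d-4}$. So heavy radii are $\gtrsim h$, and $\rho\gtrsim h$. By (11),

$$\phi+|W|\lesssim h^{-2},\qquad J[s,w]\lesssim h^{-4}\|s\|^2+h^{-2}\|w\|^2.\tag{23}$$

For $v\in D_K$ and $v_h\in Y_h$, the scaled Sobolev inequality on each element gives

$$\int(v-v_h)^2\,d\mu\lesssim h^{-4}\|v-v_h\|^2+\|\nabla^2v\|^2.\tag{24}$$

Let $\Pi_h$ be the $L_2$ projection onto $Y_h$, and $\mathcal R_h$ the Ritz projection for $A+\phi$. We apply Lemma 3.3 to $\mathcal R_hR$ on $Y_h\times V_h^d$, with $R$ and $\tilde K$ from Proposition 5.6.

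*Boundedness.* By (23), the nodal interpolation error of $v\in D_K$ in the energy norm of $A+\phi$ is $\lesssim h\|Av\|$. The Aubin–Nitsche argument [3], with $\|Gf\|_{H^2}\lesssim\|f\|$ from Lemma 5.1, gives $\|v-\mathcal R_hv\|\lesssim h^2\|Av\|$. Furthermore,

$$A_h\mathcal R_hv=\Pi_h\big(Av+\phi(v-\mathcal R_hv)\big).$$

With (23) and (24) we obtain $K_h[\mathcal R_hv]\lesssim K[v]$. Hence $\mathcal R_hR$ is uniformly bounded.

*Stable decomposition.* Given $v_h\in Y_h$, put $v=A^{-1}A_hv_h\in D_K$. Then $v_h$ is the Ritz projection of $v$ for $A$, so $\|v-v_h\|\lesssim h^2\|Av\|$. By (24), $K[v]\lesssim K_h[v_h]$. The Clément interpolant [4] $w_h\in V_h^d$ of $\nabla v$ satisfies

$$\|w_h\|_{H^1}+h^{-1}\|w_h-\nabla v\|\lesssim\|Av\|.$$

Lemma 5.4 and (23) give $J[v_h,w_h]\lesssim K_h[v_h]$. Set $f_h=A_hv_h+\Pi_h(\phi(v_h-X\cdot w_h))$. Then $\mathcal R_hR(f_h,w_h)=v_h$ and $\tilde K[f_h,w_h]\lesssim K_h[v_h]$.

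This proves the claim with the inverse Galerkin matrix of $H_W$ in place of $\mathbf S_1$.

*Lumping.* On $V_h^d$ we have $\mathbf L\sim L$. By (23),

$$\int_\Omega\sum_j\varphi_j\,(w_j-w)^TW(w_j-w)\,dx\lesssim\|\nabla w\|^2,$$

where $w_j$ are the nodal values of $w$. Hence $H_W[w]\sim\mathbf L[w]+\sum_jw_j^T\mathbf W_jw_j$. Lemma 6.1 holds with sums in place of integrals, so (22) completes the proof. □

For lumped weights, the restriction on $\mu$ can be removed.

**Proposition 7.3.** *In the setting of this subsection, let $\mathbf D=\operatorname{diag}(\mu_j)$ be any nonnegative diagonal matrix. Let $\mu'$ be the measure with masses $\mu_j'=\min\{\mu_j,h^{d-4}\}$ at the interior nodes. Put $\boldsymbol\Sigma=\operatorname{diag}\big((\mu_j'/\mu_j)^{1/2}\big)$, with entry $1$ where $\mu_j=0$. Then*

$$\boldsymbol\Sigma\,\mathbf Q_{\mu'}^{-1}\,\boldsymbol\Sigma\sim(\mathbf A\mathbf M^{-1}\mathbf A+\mathbf D)^{-1},$$

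*uniformly in $h$ and $\mathbf D$.*

*Proof.* Let $K_h$ and $K_h'$ be the forms with nodal masses $\mu_j$ and $\mu_j'$. We have $\sum_j\mu_j(\boldsymbol\Sigma v)_j^2=\sum_j\mu_j'v_j^2$. The inverse inequality gives

$$\|A_h(v-\boldsymbol\Sigma v)\|^2\lesssim h^{d-4}\sum_{j:\,\mu_j>h^{d-4}}v_j^2\le\sum_j\mu_j'v_j^2.$$

Therefore $K_h[\boldsymbol\Sigma v]\sim K_h'[v]$. Apply Lemma 7.2 to $\mu'$ with $c_*=d+1$. □

Lumping $\mathbf M$ changes the form only by a bounded factor. Proposition 7.3 thus covers the mass-lumped Newton matrices of both examples with control in the domain. No relation between $h$, $\alpha$ and $\gamma$ is needed.

## 8 Conclusion and outlook

Under Assumption 3.1, a fixed number of scalar solves removes all dependence of the condition number on the critical parameters and on the active set. Compared with [16], this replaces square root or fourth root growth by a constant. The cost per application rises from 2 solves to 8 or 17.

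The constants have not been optimized, and we report no numerical experiments. The parameter range in which the method is faster in practice is therefore still to be determined. As in [16], the scalar problems are solved exactly.

Our proof does not cover parabolic equations or operators without $H^2$-regularity. Nor does it cover systems in which both diagonal blocks of (1) carry general weights, as happens for simultaneous control and state constraints. Lemma 6.1 is independent of the control problem, and may be useful in other splittings of fourth order equations through their gradients, such as [6].

## References

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press, 1982.

[2] H. Antil, K. L. A. Kirk, and U. Rakhimov. A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control. arXiv:2609.09541, 2026.

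[3] P. G. Ciarlet. *The Finite Element Method for Elliptic Problems.* North-Holland, 1978.

[4] P. Clément. Approximation by finite element functions using local regularization. *RAIRO Anal. Numér.*, 9:77–84, 1975.

[5] M. K. Drake. Approximate extension in Sobolev space. arXiv:2011.10855, 2020.

[6] D. Gallistl. Stable splitting of polyharmonic operators by generalized Stokes systems. *Math. Comp.*, 86:2555–2577, 2017.

[7] M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes.* De Gruyter, 1994.

[8] P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, 1985.

[9] N. Haaf and R. Herzog. Preconditioned latent variable proximal point method for optimal control problems with control constraints. arXiv:2610.16678, 2026.

[10] R. Herzog and E. Sachs. Preconditioned conjugate gradient method for optimal control problems with control and state constraints. *SIAM J. Matrix Anal. Appl.*, 31:2291–2317, 2010.

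[11] K.-A. Mardal, B. F. Nielsen, and M. Nordaas. Robust preconditioners for PDE-constrained optimization with limited observations. *BIT*, 57:405–431, 2017.

[12] S. V. Nepomnyaschikh. Mesh theorems on traces, normalizations of function traces and their inversion. *Soviet J. Numer. Anal. Math. Modelling*, 6:223–242, 1991.

[13] J. W. Pearson, M. Stoll, and A. J. Wathen. Preconditioners for state-constrained optimal control problems with Moreau–Yosida penalty function. *Numer. Linear Algebra Appl.*, 21:81–97, 2014.

[14] J. W. Pearson and A. J. Wathen. A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. *Numer. Linear Algebra Appl.*, 19:816–829, 2012.

[15] M. Porcelli, V. Simoncini, and M. Tani. Preconditioning of active-set Newton methods for PDE-constrained optimal control problems. *SIAM J. Sci. Comput.*, 37:S472–S502, 2015.

[16] A. Schiela and S. Ulbrich. Operator preconditioning for a class of constrained optimal control problems. Preprint 18-2012, TU Berlin; our citations refer to this version. Published as: Operator preconditioning for a class of inequality constrained optimal control problems, *SIAM J. Optim.*, 24:435–466, 2014.

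[17] J. Schöberl and W. Zulehner. Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems. *SIAM J. Matrix Anal. Appl.*, 29:752–773, 2007.

[18] Z. Shen. $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier*, 45:513–546, 1995.

[19] P. Shvartsman. On the sum of a Sobolev space and a weighted $L_p$-space. arXiv:1210.0592, 2012.

[20] P. Shvartsman. Sobolev $L^2_p$-functions on closed subsets of $\mathbb R^2$. arXiv:1210.0590, 2012.

[21] J. Sogn and W. Zulehner. Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems. arXiv:1708.09245, 2017.

[22] J. Xu. The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. *Computing*, 56:215–235, 1996.

[23] Planar Sobolev extension and trace. Preprint, arXiv:2612.16956, 2026.
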